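\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Additive Codebook Size in Single-Shot Joint Inference and Reconstruction Almost Characterizes Weighted Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decoder that must reconstruct a source and also infer a correlated variable may need the product of the codebook sizes that the two tasks need separately. When the reconstruction is judged by logarithmic loss, the sum is enough. We ask which other reconstruction criteria have this property, for single-shot fixed-length codes on a finite alphabet under an excess distortion constraint. Call a criterion $\kappa$-additive if $\kappa$ times the sum suffices for every source and every inference task, with the two excess distortion probabilities added. We show that every $\kappa$-additive criterion on $n$ symbols is equivalent to a logarithmic loss with symbol-dependent thresholds: codes can be converted in both directions at a cost of at most $(\alpha(n)+3)\log\kappa+12$ bits, where $\alpha$ is the inverse Ackermann function. A matching construction shows that, for each fixed $\kappa\geq1$, the worst-case cost is $\alpha(n)\log\kappa+O_\kappa(1)$ bits. It is therefore bounded for $\kappa=1$ and unbounded for every $\kappa>1$.
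\end{abstract}

\section{Introduction}
A compressed description often serves two purposes. A stored scan, for instance, may be displayed to a physician and also used to predict a diagnosis. If the first task alone needs $M_1$ codewords and the second needs $M_2$, then sending both descriptions uses $M_1M_2$ codewords. In general nothing better is possible, since the two tasks may concern independent parts of the data.

The problem of serving both purposes with one description was studied asymptotically in \cite{liu2022,stavrou2022}. \"Ulger and Erkip \cite{ulger2023} formulated its single-shot version and extended the bounds of \cite{kostina2012,kostina2016} to it. Further nonasymptotic bounds and the dispersion were obtained in \cite{yang2024}. One finding of \cite{ulger2023} is that reconstruction under logarithmic loss does not compete with inference. Over a large range of distortion levels, and for any inference metric, the joint rate distortion function is the larger of the two individual ones \cite[Theorem 3]{ulger2023}. There is an elementary single-shot counterpart, recalled in Section \ref{sec:prelim}: under logarithmic loss, $M_1+M_2$ codewords suffice if the two excess distortion probabilities are added.

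This paper asks the reverse question. \emph{If a reconstruction criterion can be combined with every inference task at such an additive cost, must it be logarithmic loss?} We assume only that $\kappa(M_1+M_2)$ codewords suffice for every source on the given finite alphabet and every inference task. The distortion metric and the reconstruction alphabet are arbitrary. Since a criterion may be stricter with some symbols than with others, we compare it with \emph{weighted} logarithmic loss, in which the threshold depends on the symbol. The distance between two criteria is the number of extra bits needed to convert any code for one into a code for the other.

We determine the largest possible distance up to a term that does not depend on the alphabet size $n$. It equals
\begin{equation}\label{eq:main}
\alpha(n)\log\kappa+O_\kappa(1)
\end{equation}
bits, where $\alpha$ is the inverse Ackermann function. So an additive criterion is very close to a weighted logarithmic loss, with weights that depend on neither the source nor the inference task. Yet for every $\kappa>1$ there is no bound that is independent of the alphabet.

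Other special properties of logarithmic loss are known. Jiao \emph{et al.} \cite{jiao2015} characterized it by a data processing axiom for the benefit of side information, in a setting without compression. No and Weissman \cite{no2017} showed that a fixed-length problem under expected distortion corresponds to one under logarithmic loss. Their reconstructions are restricted to a finite set of distributions built from the source. Here all distributions are allowed, and then an arbitrary criterion can be very far from logarithmic loss.

Mathematically, the closest result is the theorem of Kalton and Roberts \cite{kalton1983}, recently sharpened in \cite{ho2026}. It says that a set function which is additive up to a bounded error lies within a bounded distance of a signed measure. The boundedness of (\ref{eq:main}) at $\kappa=1$ can also be deduced from it. It does not cover $\kappa>1$, where there is a multiplicative error as well. Our upper bound uses a rounding theorem of Feige \cite{feige2009}, and an induction along the Ackermann hierarchy of a kind used for Banach lattices \cite{nielsen1992,androulakis1998}. Our lower bound adapts ideas from Tsirelson's space \cite{figiel1974,johnson1976} and from Bellenot's estimates for it \cite{bellenot1984}. Johnson and Naor \cite{johnson2008} used the same space to show that the Johnson--Lindenstrauss lemma narrowly fails to characterize Hilbert space, and our result is similar in spirit.

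Section \ref{sec:model} gives the definitions and restates them in terms of covering numbers. Section \ref{sec:bounds} contains the two bounds behind (\ref{eq:main}). Section \ref{sec:log} treats long blocks and fixed sources and gives examples, and Section \ref{sec:conc} concludes. Proofs are in the appendices.

\textit{Notation:} The set of distributions on $\X$ is $\mathcal{P}_\X$, and $\ind_S$ is the indicator function of $S$. For a function $w$ and a set $A$ we write $w(A)=\sum_{x\in A}w(x)$. The $t$-fold iterate of a map $\Psi$ is $\Psi^{(t)}$. We use $\log$ for base 2 and $\ln$ for base $e$.

\section{System Model}\label{sec:model}
We use the model of \cite{ulger2023}. The pair $(X,Y)$ has distribution $P_{XY}$ on a finite alphabet $\X\times\mathcal{Y}$, and only $X$ is seen by the encoder. A \emph{reconstruction criterion}, or simply a \emph{criterion}, consists of a metric $d_1:\X\times\hat{\X}\to[0,\infty]$ and a level $D_1$. We always assume that each $x$ has some $\hat{x}$ with $d_1(x,\hat{x})\leq D_1$. An \emph{inference task} consists of a metric $d_2:\mathcal{Y}\times\hat{\mathcal{Y}}\to[0,\infty]$ and a level $D_2$.

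\begin{defn}
An \textit{$(M,\epsilon)$-code} is an encoder $f:\X\to\{1,\ldots,M\}$ and a decoder $(g_1,g_2):\{1,\ldots,M\}\to\hat{\X}\times\hat{\mathcal{Y}}$ with
\begin{equation*}
\Prob\big[d_1(X,g_1(f(X)))>D_1\ \text{ or }\ d_2(Y,g_2(f(X)))>D_2\big]\leq\epsilon.
\end{equation*}
The least such $M$ is $M_{12}(\epsilon)$, taken to be $\infty$ if there is no code. We write $M_1(\epsilon)$ for its value when $D_2=\infty$, and $M_2(\epsilon)$ for its value when $D_1=\infty$.
\end{defn}

\begin{defn}\label{def:add}
Let $\kappa\geq1$. A criterion on $\X$ is \textit{$\kappa$-additive} if
\begin{equation}\label{eq:add}
M_{12}(\epsilon_1+\epsilon_2)\leq\kappa\big(M_1(\epsilon_1)+M_2(\epsilon_2)\big)
\end{equation}
for every finite $\mathcal{Y}$, every $P_{XY}$, every inference task, and all $\epsilon_1,\epsilon_2\geq0$ with $\epsilon_1+\epsilon_2<1$.
\end{defn}

In terms of rates, (\ref{eq:add}) implies that doing both tasks costs at most $\log(2\kappa)$ bits more than doing the harder one.

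\begin{defn}
Let $w:\X\to(0,1]$ have minimum $w_{\min}$. The \textit{weighted logarithmic loss} with weights $w$ is the criterion with $\hat{\X}=\mathcal{P}_\X$ and
\begin{equation*}
d_1(x,\hat{x})=\log\frac{1}{\hat{x}(x)}+\log\frac{w(x)}{w_{\min}},\qquad D_1=\log\frac{1}{w_{\min}}.
\end{equation*}
\end{defn}

This criterion accepts $\hat{x}$ exactly when $\hat{x}(x)\geq w(x)$. Constant weights give ordinary logarithmic loss.

\begin{defn}
Let $\Gamma$ be a positive integer. Two criteria on $\X$ are \textit{$\Gamma$-equivalent} if, for every source, inference task, $M$ and $\epsilon$, the existence of an $(M,\epsilon)$-code under either one implies the existence of a $(\Gamma M,\epsilon)$-code under the other. The \textit{distance from logarithmic loss} $\Delta$ of a criterion is the least $\log\Gamma$ for which it is $\Gamma$-equivalent to some weighted logarithmic loss. Finally,
\begin{equation*}
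\Delta^*(\kappa,n)=\max\{\Delta:\text{ the criterion is $\kappa$-additive and }|\X|\leq n\}.
\end{equation*}
\end{defn}

Our goal is to determine $\Delta^*(\kappa,n)$.

\subsection{Preliminaries}\label{sec:prelim}
Call $B\subseteq\X$ a \emph{cell} if some $\hat{x}$ satisfies $d_1(x,\hat{x})\leq D_1$ for all $x\in B$. Let $\chi(A)$ be the least number of cells that cover $A$, with $\chi(\emptyset)=0$. The function $\chi$ is monotone and subadditive, and singletons are cells. For weighted logarithmic loss the cells are the sets with $w(B)\leq1$. We call them $w$-cells and write $\chi_w$ for their covering number.

\begin{lemma}\label{lem:cells}
\begin{enumerate}
\item[(a)] A criterion is $\kappa$-additive if and only if, for every $k\geq1$ and all disjoint $C_1,\ldots,C_k\subseteq\X$,
\begin{equation}\label{eq:H}
\sum_{j=1}^k\chi(C_j)\leq\kappa\Big(\chi\Big(\bigcup_{j=1}^kC_j\Big)+k\Big).
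\end{equation}
\item[(b)] For two criteria with covering numbers $\chi$ and $\chi'$, the following are equivalent: they are $\Gamma$-equivalent; $\chi\leq\Gamma\chi'$ and $\chi'\leq\Gamma\chi$; every cell of either one is covered by $\Gamma$ cells of the other.
\item[(c)] For all $w$ and $A$, we have $w(A)\leq\chi_w(A)\leq2w(A)+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{apx:cells}.
\end{proof}

Under ordinary logarithmic loss, the cells are the sets of at most $L=\lfloor2^{D_1}\rfloor$ symbols \cite{shkel2018}. Hence $\chi(A)=\lceil|A|/L\rceil$, and the criterion is $1$-additive by (a). Every weighted logarithmic loss is $2$-additive by (a) and (c).

Apart from linear programming duality, the proofs of our theorems rely on one outside result. It is Feige's rounding theorem in the case of identical utility functions.

\begin{lemma}[Feige \cite{feige2009}]\label{lem:feige}
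Let $v$ be a monotone subadditive function on the subsets of a finite set $S$, with $v(\emptyset)=0$. Let $s$ be a positive integer, and let $Z$ be a random subset of $S$ with $\Prob[x\in Z]\leq1/s$ for all $x$. Then there are disjoint $C_1,\ldots,C_s\subseteq S$ with $\sum_jv(C_j)\geq\frac{s}{2}\E[v(Z)]$.
\end{lemma}

\begin{defn}
On the positive integers let $\Psi_0(t)=2t$ and $\Psi_{r+1}(t)=\Psi_r^{(t)}(1)$. The \textit{inverse Ackermann function} is $\alpha(n)=\min\{r\geq0:\Psi_r(3)\geq n\}$.
\end{defn}

Thus $\Psi_1(t)=2^t$, and $\Psi_2(t)$ is a tower of $t$ twos. The value $\Psi_r(t)$ is nondecreasing in $r$ and $t$, and
\begin{equation}\label{eq:ack}
\Psi_r(2)=4,\qquad\Psi_{r+1}(t+1)=\Psi_r(\Psi_{r+1}(t)),\qquad\Psi_{r+1}(3)=\Psi_r(4).
\end{equation}

\section{Single-Shot Bounds}\label{sec:bounds}
We first show that a small conversion cost is achievable for every additive criterion. We then construct additive criteria for which no choice of weights does essentially better.

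\subsection{Achievability Bound}
\begin{theorem}\label{thm:upper}
Consider a $\kappa$-additive criterion on a finite alphabet $\X$, where $\kappa\geq1$. For every integer $r\geq0$ with $\Psi_r(\lceil12\kappa\rceil)\geq|\X|$,
\begin{equation*}
\Delta\leq(r+3)\log\kappa+12.
\end{equation*}
In particular, $\Delta^*(\kappa,n)\leq(\alpha(n)+3)\log\kappa+12$ for all $n$.
\end{theorem}
\begin{proof}
See Appendix \ref{apx:upper}.
\end{proof}

For any alphabet smaller than a tower of twelve twos we may take $r=2$, so that $\Delta\leq5\log\kappa+12$.

The weights are found by duality. They exist provided that the expected covering number of a random set is controlled by the cost of fractionally covering its inclusion probabilities. Lemma \ref{lem:feige} gives such control when the nonzero inclusion probabilities are all of the same order. Each step of an induction then widens their allowed range by one level of the Ackermann hierarchy, at the price of a factor close to $\kappa^2$. The total loss, of order $\kappa^{2r}$, is shared equally between the two directions of conversion.

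\subsection{Converse Bound}
\begin{theorem}\label{thm:lower}
For every $\kappa>1$ there is an $n_0(\kappa)$ such that, for all $n\geq n_0(\kappa)$,
\begin{equation*}
\Delta^*(\kappa,n)\geq(\alpha(n)-4)\log\kappa-\frac12\log\frac{13\kappa}{\kappa-1}.
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix \ref{apx:lower}.
\end{proof}

The proof builds a $\kappa$-additive criterion and two random sets. The first set always needs many cells and the second always needs few. However, each symbol is at least as likely to lie in the second set as in the first. No weights can account for both covering numbers.

The two theorems together give (\ref{eq:main}).

\begin{corollary}\label{cor:main}
For every fixed $\kappa\geq1$, we have $\Delta^*(\kappa,n)=\alpha(n)\log\kappa+O_\kappa(1)$. In particular, $\sup_n\Delta^*(\kappa,n)$ is finite if and only if $\kappa=1$.
\end{corollary}

\section{Logarithmic Loss for Long Blocks and Fixed Sources}\label{sec:log}
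In block coding the additivity constant may grow with the blocklength. The following form of Theorem \ref{thm:upper} is then more convenient.

\begin{corollary}\label{cor:block}
Consider any criterion on a finite alphabet $\X$, and let $\kappa\geq1$ be the least constant for which it is $\kappa$-additive. Then
\begin{equation*}
\tfrac12\log(\kappa/2)\leq\Delta\leq4\log\max\{\kappa,\log|\X|\}+12.
\end{equation*}
\end{corollary}
\begin{proof}
See Appendix \ref{apx:rest}.
\end{proof}

Take a sequence of criteria on $\mathcal{A}^b$, where $\mathcal{A}$ is a fixed finite alphabet and $b$ is the blocklength. Corollary \ref{cor:block} shows that $\log\kappa=o(b)$ if and only if $\Delta=o(b)$. The same holds with $o(\sqrt{b})$ or $O(\log b)$ in place of $o(b)$. At each of these scales, additivity characterizes weighted logarithmic loss. Note that additivity is required here for all sources and inference tasks on the block, and that the loss scores a distribution on the whole block. This differs from \cite[Theorem 3]{ulger2023}, which concerns memoryless sources and expected per-letter distortion.

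The inverse Ackermann term disappears if the weights may depend on the source and codes are converted in one direction only.

\begin{theorem}\label{thm:fixed}
Consider a $\kappa$-additive criterion on a finite alphabet, and fix $P_X$ and $\epsilon\in[0,1)$. There is a weighted logarithmic loss, depending on $P_X$ and $\epsilon$, with the following properties.
\begin{enumerate}
\item[(a)] Under this loss, $5M_1(\epsilon)$ codewords suffice to reconstruct $X$ with excess distortion probability at most $\epsilon$. Here $M_1$ refers to the given criterion.
\item[(b)] For any inference task, every $(M,\epsilon')$-code under this loss can be converted into a $(\lfloor4\kappa\rfloor M,\epsilon')$-code under the given criterion.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{apx:rest}.
\end{proof}

\subsection{Examples}
Our first example shows that the weights are needed. Let $\X$ be the disjoint union of $\X_1$ and $\X_2$, each of size $m\geq2$. Symbols of $\X_1$ must be reproduced exactly, while any output is acceptable for a symbol of $\X_2$. Then $\chi(A)=\max\{1,|A\cap\X_1|\}$ for nonempty $A$, so the criterion is $1$-additive. The weights $2/3$ on $\X_1$ and $1/(3m)$ on $\X_2$ give exactly the same cells, so $\Delta=0$. Now suppose it is $\Gamma$-equivalent to ordinary logarithmic loss with cells of size at most $L$. Applying Lemma \ref{lem:cells}(b) to $\X_1$ and $\X_2$ gives $m\leq\Gamma\lceil m/L\rceil\leq\Gamma^2$. Without weights, the conversion therefore costs at least $\frac12\log m$ bits.

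Next consider normalized Hamming distortion on $\{0,1\}^b$ with fixed $0<D_1<1/4$. Let $B$ be a Hamming ball of radius $bD_1$. By the Gilbert--Varshamov bound, there is a set $C$ of size exponential in $b$, with $|C|\leq|B|$, whose points are more than $2bD_1$ apart. Every translate of $C$ needs $|C|$ cells. Suppose the criterion is $\Gamma$-equivalent to the loss with weights $w$. Every translate of $B$ has weight at most $\Gamma$, so by averaging some translate of $C$ does too. Lemma \ref{lem:cells} gives $|C|\leq\Gamma(2\Gamma+1)$. Hence $\Delta$ grows linearly in $b$, and by Corollary \ref{cor:block} so does $\log\kappa$.

\section{Conclusion}\label{sec:conc}
We asked which reconstruction criteria can share a single-shot code with every inference task at additive cost in codebook size. On a finite alphabet and under excess distortion, every $\kappa$-additive criterion is within $\alpha(n)\log\kappa+O_\kappa(1)$ bits of a weighted logarithmic loss, and the leading term cannot be improved. We have not optimized the constant terms. It would be interesting to know whether a similar law holds for expected distortion or for variable-length codes.

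\appendices

\section{Proof of Lemma \ref{lem:cells}}\label{apx:cells}
(a) Suppose the criterion is $\kappa$-additive. It suffices to prove (\ref{eq:H}) for nonempty sets $C_j$. Let $X$ be uniform on their union, let $Y=j$ on $C_j$, and use Hamming distortion for $Y$ with $D_2=0$. Then $M_1(0)=\chi(\bigcup_jC_j)$ and $M_2(0)=k$. Each codeword of an error-free joint code serves a cell inside a single $C_j$, so $M_{12}(0)=\sum_j\chi(C_j)$. This gives (\ref{eq:H}).

Conversely, assume (\ref{eq:H}), and suppose $k=M_2(\epsilon_2)$ is finite. Let $(f,g_2)$ be an optimal inference code. Let $S$ be the set of symbols that an optimal reconstruction code reproduces within $D_1$. Then $\chi(S)\leq M_1(\epsilon_1)$ and $P_X(S)\geq1-\epsilon_1$. Partition each $C_j=S\cap f^{-1}(j)$ into $\chi(C_j)$ cells. Give each of these cells a codeword, consisting of a reconstruction valid on the cell and the inference $g_2(j)$. Encode symbols outside $S$ arbitrarily. The new code can fail only if $X\notin S$ or the inference code fails. By (\ref{eq:H}), its size satisfies (\ref{eq:add}).

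(b) Apply $\Gamma$-equivalence with $X$ uniform on a set $A$, $D_2=\infty$ and $\epsilon=0$. This gives the two inequalities at $A$. Applied to cells, the inequalities give the covering statement. Finally, assume the covering statement and take a code under one criterion. For each codeword $(\hat{x},\hat{y})$, cover the set of symbols that accept $\hat{x}$ by $\Gamma$ cells of the other criterion. Replace the codeword by $\Gamma$ codewords, one for each of these cells and all with the same $\hat{y}$. Every outcome that succeeded before can be encoded so that it still succeeds.

(c) Each $w$-cell has weight at most 1, which gives the lower bound. In a minimum partition of $A$ into $\ell\geq2$ $w$-cells, any two parts have total weight above 1. Summing over cyclically consecutive pairs gives $\ell<2w(A)$. The case $\ell\leq1$ is trivial.

\section{Proof of Theorem \ref{thm:upper}}\label{apx:upper}
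Throughout this appendix, $\chi$ satisfies (\ref{eq:H}). Let $\mathcal{M}$ be the polytope of functions $\mu:\X\to[0,\infty)$ with $\mu(B)\leq1$ for every cell $B$. The \emph{fractional covering number} of $p:\X\to[0,\infty)$ is
\begin{equation}\label{eq:tau}
\tau(p)=\min\Big\{\sum_B\lambda_B:\ \lambda_B\geq0,\ \sum_B\lambda_B\ind_B\geq p\Big\}=\max_{\mu\in\mathcal{M}}\sum_x\mu(x)p(x).
\end{equation}
Here $B$ ranges over cells, and the second equality is linear programming duality. The function $\tau$ is monotone, positively homogeneous and convex. Also $1\leq\tau(\ind_S)\leq\chi(S)$ for nonempty $S$.

For $p:\X\to[0,1]$ define
\begin{equation*}
\phi(p)=\max\big\{\E[\chi(A)]:\ A\text{ is a random set with }\Prob[x\in A]\leq p(x)\text{ for all }x\big\}.
\end{equation*}
If $p=\sum_ip_i$ and the $p_i$ have disjoint supports, then $\phi(p)\leq\sum_i\phi(p_i)$ by subadditivity of $\chi$. We will bound $\phi$ in terms of $\tau$.

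\subsection{Basic Estimates}
For every $p\geq0$ there is a random set $U$ with
\begin{equation}\label{eq:sample}
\E[\chi(U)]\leq\tau(p),\qquad\Prob[x\notin U]\leq e^{-p(x)}\quad\text{for all }x.
\end{equation}
Indeed, take an optimal $\lambda$ in (\ref{eq:tau}), select each cell $B$ independently with probability $\min\{1,\lambda_B\}$, and let $U$ be the union of the selected cells.

\begin{lemma}\label{lem:thin}
Let $S\subseteq\X$. If $s$ is a positive integer and $Z\subseteq S$ is random with $\Prob[x\in Z]\leq1/s$ for all $x$, then
\begin{equation}\label{eq:thin}
\E[\chi(Z)]\leq2\kappa\big(1+\chi(S)/s\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:gap}
\chi(S)\leq8\kappa\,\tau(\ind_S).
\end{equation}
\end{lemma}
\begin{proof}
Lemma \ref{lem:feige} and (\ref{eq:H}) give $\frac s2\E[\chi(Z)]\leq\kappa(\chi(S)+s)$, which is (\ref{eq:thin}).

For (\ref{eq:gap}), let $S$ be nonempty and put $s=\lceil4\kappa\rceil$. Take $U$ from (\ref{eq:sample}) with $p=(\ln s)\ind_S$. Then (\ref{eq:thin}) applies to $Z=S\setminus U$, so
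\begin{equation*}
\chi(S)\leq\E[\chi(U)]+\E[\chi(Z)]\leq\tau(\ind_S)\ln s+2\kappa+\chi(S)/2.
\end{equation*}
Now use $\ln s\leq\ln(5\kappa)\leq2\kappa$ and $\tau(\ind_S)\geq1$.
\end{proof}

The next lemma contains the two factors of $\kappa$ that each induction step will cost.

\begin{lemma}\label{lem:scale}
Let $k,s$ be positive integers and let $0\leq p\leq1/(ks)$. Then
\begin{equation}\label{eq:amp}
\Big(1-\frac{2\kappa}{s}\Big)\phi(p)\leq\kappa\Big(3+\frac{\phi(kp)}{k}\Big).
\end{equation}
If $p=p_1+\cdots+p_T$ with disjoint supports, then also
\begin{equation}\label{eq:split}
\Big(1-\frac1s\Big)\sum_{i=1}^T\tau(p_i)\leq\kappa\Big(\tau(p)+\frac Tk\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $A_1,\ldots,A_k$ be independent copies of a random set attaining $\phi(p)$. Put $Z_j=A_j\cap\bigcup_{i\neq j}A_i$. Given $A_j$, each symbol lies in $Z_j$ with probability at most $1/s$. Applying (\ref{eq:thin}) conditionally and averaging gives
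\begin{equation*}
\E[\chi(Z_j)]\leq2\kappa\big(1+\phi(p)/s\big).
\end{equation*}
The sets $A_j\setminus Z_j$ are disjoint, and their union contains $x$ with probability at most $kp(x)$. By (\ref{eq:H}),
\begin{equation*}
k\phi(p)\leq\sum_j\E[\chi(A_j\setminus Z_j)]+\sum_j\E[\chi(Z_j)]\leq\kappa\big(\phi(kp)+k\big)+2\kappa k\big(1+\phi(p)/s\big).
\end{equation*}
Rearranging gives (\ref{eq:amp}).

For (\ref{eq:split}), take $U$ from (\ref{eq:sample}) for the function $kp$. Since $kp\leq1/s$, we have $\Prob[x\in U]\geq1-e^{-kp(x)}\geq(1-1/s)kp(x)$. Let $S_i$ be the support of $p_i$. Convexity and monotonicity of $\tau$ give
\begin{equation*}
\E[\chi(U\cap S_i)]\geq\tau\big(\E[\ind_{U\cap S_i}]\big)\geq(1-1/s)k\,\tau(p_i).
\end{equation*}
By (\ref{eq:H}) and (\ref{eq:sample}), the left sides sum to at most $\kappa(k\tau(p)+T)$.
\end{proof}

\subsection{The Induction}
The \emph{scales} of $p$ are the numbers $1/p(x)$ with $p(x)>0$. Call an interval in $[1,\infty)$ \emph{$G$-good} if $\phi(p)\leq G(1+\tau(p))$ for every $p$ whose scales all lie in it.

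For each positive integer $u$, the interval $[u,4u)$ is $64\kappa^2$-good. To see this, let $p$ have its scales there and let $S$ be its support. Then $p\leq1/u$ and $\ind_S\leq4up$, so Lemma \ref{lem:thin} gives
\begin{equation}\label{eq:base}
\phi(p)\leq2\kappa\big(1+\chi(S)/u\big)\leq2\kappa+64\kappa^2\tau(p).
\end{equation}

\begin{lemma}\label{lem:ind}
For all integers $r\geq0$ and $t\geq12\kappa$, the interval $[8t^2,8\Psi_r(t)^2)$ is $G_r(t)$-good, where
\begin{equation*}
G_r(t)=\frac{64\kappa^{2r+2}}{1-6\kappa/t}.
\end{equation*}
\end{lemma}
\begin{proof}
The case $r=0$ follows from (\ref{eq:base}). Assume the claim for $r$ and all $t\geq12\kappa$. Fix $t$, and put $G=G_r(2t)$ and $t_i=\Psi_r^{(i)}(2t)$ for $0\leq i\leq t$. Consider the $2t$ intervals
\begin{equation*}
[4^it,\,4^{i+1}t)\quad\text{and}\quad[8t_i^2,\,8t_{i+1}^2),\qquad0\leq i<t.
\end{equation*}
Those of the first kind are $G$-good by (\ref{eq:base}). They cover $[t,32t^2)$ because $4^t\geq32t$. Those of the second kind are $G$-good by the induction hypothesis, since $t_i\geq2t$ and $G_r$ is decreasing. They cover $[32t^2,8\Psi_{r+1}(t)^2)$ because $t_t\geq\Psi_r^{(t)}(1)$.

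Let $p$ have its scales in $[8t^2,8\Psi_{r+1}(t)^2)$. We use Lemma \ref{lem:scale} with $k=8t$, $s=t$ and $T=2t$. The scales of $kp$ are covered by the above intervals. So we can write $p=\sum_{i=1}^Tp_i$ with disjoint supports, where the scales of each $kp_i$ lie in one $G$-good interval. By (\ref{eq:split}) and $T/k=1/4$,
\begin{equation*}
\frac{\phi(kp)}{k}\leq G\Big(\frac14+\sum_i\tau(p_i)\Big)\leq\frac{\kappa G}{1-1/t}\Big(\tau(p)+\frac12\Big).
\end{equation*}
Substituting in (\ref{eq:amp}) and using $3\leq G/2$, we get
\begin{equation*}
\phi(p)\leq\frac{\kappa^2G\,(1+\tau(p))}{(1-2\kappa/t)(1-1/t)}\leq\frac{64\kappa^{2r+4}}{(1-3\kappa/t)^2}\,(1+\tau(p))\leq G_{r+1}(t)\,(1+\tau(p)).\qedhere
\end{equation*}
\end{proof}

\subsection{Construction of the Weights}
Let $r$ be as in the theorem and put $t=\lceil12\kappa\rceil\leq13\kappa$. Split an arbitrary $p:\X\to[0,1]$ into three parts according to its scales.
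\begin{itemize}
\item Scales below $8t^2$ contribute at most $64\kappa t^2\tau(p)\leq10816\kappa^3\tau(p)$ to $\phi(p)$, by (\ref{eq:gap}) applied to the support of this part.
\item Scales in $[8t^2,8\Psi_r(t)^2)$ contribute at most $128\kappa^{2r+2}(1+\tau(p))$, by Lemma \ref{lem:ind}.
\item The remaining scales are at least $|\X|$. They contribute at most 1, since $\chi(A)\leq|A|$.
\end{itemize}
Therefore
\begin{equation}\label{eq:global}
\phi(p)\leq G(1+\tau(p))\quad\text{for all }p,\qquad\text{where now }G=2^{14}\kappa^{2r+3}.
\end{equation}

We next reduce the additive term. Put $k=\lceil G\rceil\leq3G/2$ and $s=\lceil4\kappa\rceil\leq5\kappa$. Write $p=p'+p''$, where $p'$ keeps the values that are at most $1/(ks)$ and $p''$ keeps the others. By (\ref{eq:amp}) and (\ref{eq:global}),
\begin{equation*}
\phi(p')\leq2\kappa\big(3+G/k+G\tau(p')\big)\leq8\kappa+2\kappa G\tau(p).
\end{equation*}
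By (\ref{eq:gap}), $\phi(p'')\leq8\kappa ks\,\tau(p)\leq60\kappa^2G\tau(p)$. Setting $Q=2^{10}\kappa^{r+3}$, we conclude that
\begin{equation*}
\phi(p)\leq8\kappa+Q^2\tau(p)\quad\text{for all }p:\X\to[0,1].
\end{equation*}

The minimax theorem and (\ref{eq:tau}) now give
\begin{equation*}
\max_{\mu\in\mathcal{M}}\ \min_{A\subseteq\X}\big\{Q^2\mu(A)-\chi(A)\big\}=\min_{P_A}\big\{Q^2\tau(\E[\ind_A])-\E[\chi(A)]\big\}\geq-8\kappa,
\end{equation*}
where $P_A$ ranges over distributions of random sets. Hence a single $\mu\in\mathcal{M}$ satisfies
\begin{equation}\label{eq:mu}
\chi(A)\leq8\kappa+Q^2\mu(A)\quad\text{for all }A\subseteq\X.
\end{equation}
Define $w(x)=\min\{1,\ Q\mu(x)+1/|\X|\}$.

A cell $B$ of the given criterion has $w(B)\leq Q+1$, so $\chi_w(B)\leq2Q+3$ by Lemma \ref{lem:cells}(c). In the other direction, singletons are cells, so let $B$ be a $w$-cell with at least two symbols. All weights are positive, so no symbol of $B$ has weight 1. Thus $Q\mu(B)\leq w(B)\leq1$, and (\ref{eq:mu}) gives $\chi(B)\leq8\kappa+Q$. Both bounds are at most $4Q=2^{12}\kappa^{r+3}$, and Lemma \ref{lem:cells}(b) completes the proof.

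\section{Proof of Theorem \ref{thm:lower}}\label{apx:lower}
Fix $\kappa>1$. For a positive integer $R$ put
\begin{equation*}
G=\kappa^{2R},\quad m=\lceil G\rceil,\quad\sigma=\sum_{r\geq0}\kappa^{-r}=\frac{\kappa}{\kappa-1},\quad\eta=\min\Big\{1,\frac{\kappa-1}{2}\Big\},\quad\delta=\frac{\eta}{\sigma G}<1.
\end{equation*}
Since $m$ grows exponentially in $R$, for all large $R$ we have $m\geq4$ and
\begin{equation}\label{eq:large}
u^{R+1}2^{-u}\leq\delta\quad\text{for all }u\geq m.
\end{equation}
For all large $R$ we will construct a $\kappa$-additive criterion with
\begin{equation}\label{eq:goal}
|\X|\leq\Psi_{R+3}(3)\quad\text{and}\quad\Delta\geq R\log\kappa-\tfrac12\log(13\sigma).
\end{equation}
The theorem follows by taking $R=\alpha(n)-4$, for which $\Psi_{R+3}(3)<n$.

\subsection{Blocks and Families of Sets}
A \emph{block} is an interval of integers, defined recursively. The block of height 0 starting at $u$ is $\{u,\ldots,u+2^u-1\}$, and we call it a \emph{leaf}. The block of height $h+1$ starting at $u$ is the union of $2^u$ consecutive blocks of height $h$, called its \emph{children}, the first of which starts at $u$. Let $V$ be the block of height $R$ starting at $m$. From now on, ``block'' means $V$ or one of its descendants, and $u(I)$ is the first point of the block $I$. Since $|I|\geq u(I)$, starting points at least double from one child to the next.

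Let $\beta$ be the distribution on $V$ obtained by moving to a uniformly chosen child until a leaf is reached, and then choosing a uniform point of that leaf. Let $K(v)$ be the leaf containing $v$, and define
\begin{equation*}
\nu(v)=\beta(K(v))=|K(v)|\,\beta(v).
\end{equation*}
By (\ref{eq:large}), $\nu(v)\leq2^{-m}\leq\delta/2$.

We define families $\F_0,\F_1,\ldots$ of subsets of $V$ as follows.
\begin{itemize}
\item For $0\leq r\leq R$: $F\in\F_r$ if $|F\cap K|\leq u(I)^r$ for every block $I$ of height $R-r$ and every leaf $K\subseteq I$.
\item For $1\leq h\leq R$: $F\in\F_{R+h}$ if
\begin{equation}\label{eq:small}
\beta(F\mid I)\leq1/u(I)\quad\text{for every block $I$ of height }h.
\end{equation}
\item For $r>2R$: $\F_r$ contains all subsets of $V$.
\end{itemize}
The families in the second group follow the repeated averaging argument for Tsirelson's space. Those in the first group use the same blocks a second time, from the top down. This doubles the exponent of $\kappa$, as is needed to match Theorem \ref{thm:upper}.

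If $F\in\F_r$ with $r\leq R$, then every leaf $K$ has $\beta(F\mid K)\leq u(K)^R2^{-u(K)}\leq1/u(K)$. So $F$ satisfies (\ref{eq:small}) with $h=0$. Averaging (\ref{eq:small}) over the blocks of one height gives
\begin{equation}\label{eq:beta}
\beta(F)\leq1/m\quad\text{for all }F\in\F_r,\ 0\leq r\leq2R.
\end{equation}

\begin{lemma}\label{lem:merge}
Let $r\geq0$ and $k\geq1$, and let $U$ be a union of $k$ members of $\F_r$. Then some $F\in\F_{r+1}$ satisfies $\nu(U\setminus F)\leq\delta k$.
\end{lemma}
\begin{proof}
For $r\geq2R$ take $F=U$. In the other two cases we use that the points $v\leq k$ of $V$ have total $\nu$-mass at most $\delta k/2$.

Suppose $r<R$. Let $F$ be the part of $U$ lying in blocks $J$ of height $R-r-1$ with $u(J)>k$. Take such a $J$, its parent $I$, and a leaf $K\subseteq J$. Then $|F\cap K|\leq k\,u(I)^r\leq u(J)^{r+1}$, so $F\in\F_{r+1}$. A point of $U\setminus F$ is either at most $k$, or lies in a block $J^*$ of height $R-r-1$ that contains $k$. If this block exists, let $I^*$ be its parent. By (\ref{eq:large}),
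\begin{equation*}
\nu(U\cap J^*)=\sum_{\text{leaves }K\subseteq J^*}|U\cap K|\,\beta(K)\leq k\,u(I^*)^r\beta(J^*)\leq k\,u(I^*)^R2^{-u(I^*)}\leq\frac{\delta k}{2}.
\end{equation*}
Hence $\nu(U\setminus F)\leq\delta k$.

Suppose $r=R+h$ with $0\leq h<R$. Let $F=\{v\in U:v>k\}$, so that $\nu(U\setminus F)\leq\delta k$. Take a block $I$ of height $h+1$. At most one child $J$ of $I$ with $u(J)\leq k$ meets $F$. Each child with $u(J)>k$ has $\beta(F\mid J)\leq k/u(J)$ by (\ref{eq:small}). These bounds sum to at most 2, because the starting points at least double. Thus $\beta(F\mid I)\leq3\cdot2^{-u(I)}\leq1/u(I)$, where we used $u(I)\geq4$. So $F\in\F_{r+1}$.
\end{proof}

\subsection{The Criterion and Its Additivity}
For $a:V\to[0,\infty)$ define
\begin{equation*}
\|a\|_r=\max_{F\in\F_r}\sum_{v\in F}\nu(v)a(v),\qquad\rho(a)=G\sum_{r\geq0}\kappa^{-r}\|a\|_r.
\end{equation*}
The function $\rho$ is monotone, positively homogeneous and subadditive. Also $\rho(\ind_V)\leq G\sigma\nu(V)\leq\eta|V|$.

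Put $N=2|V|^2$ and $\X=V\times\{1,\ldots,N\}$. We call $\{v\}\times\{1,\ldots,N\}$ the \emph{fiber} of $v$. For $A\subseteq\X$, let $a_A(v)$ be the fraction of this fiber that lies in $A$, and write $\rho(A)=\rho(a_A)$. The criterion is
\begin{equation*}
\hat{\X}=\{B\subseteq\X:\rho(B)\leq1\},\qquad d_1(x,B)=1-\ind_B(x),\qquad D_1=0.
\end{equation*}
Its cells are the sets with $\rho(B)\leq1$. We claim that
\begin{equation}\label{eq:round}
\rho(A)\leq\chi(A)\leq\rho(A)+1+\eta\quad\text{for all }A\subseteq\X.
\end{equation}
The first inequality is subadditivity. For the second, let $\ell=\lceil\rho(A)+\eta\rceil\leq2|V|$. Split $A$ into $\ell$ parts, as evenly as possible within each fiber. Each part $A'$ has $a_{A'}\leq a_A/\ell+\ind_V/N$. Therefore
\begin{equation*}
\rho(A')\leq\frac{\rho(A)}{\ell}+\frac{\eta}{2|V|}\leq\frac{\rho(A)+\eta}{\ell}\leq1.
\end{equation*}
This proves (\ref{eq:round}). In particular, every symbol lies in a cell.

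Let $C_1,\ldots,C_k$ be disjoint with union $C$, so that $\sum_ja_{C_j}=a_C\leq1$. Fix $r$, choose $F_j\in\F_r$ attaining $\|a_{C_j}\|_r$, and let $U=\bigcup_jF_j$. By Lemma \ref{lem:merge},
\begin{equation*}
\sum_j\|a_{C_j}\|_r\leq\sum_{v\in U}\nu(v)a_C(v)\leq\|a_C\|_{r+1}+\delta k.
\end{equation*}
Multiplying by $G\kappa^{-r}$ and summing over $r$ gives $\sum_j\rho(C_j)\leq\kappa\rho(C)+\eta k$. Then (\ref{eq:round}) gives
\begin{equation*}
\sum_j\chi(C_j)\leq\kappa\chi(C)+(1+2\eta)k\leq\kappa(\chi(C)+k).
\end{equation*}
By Lemma \ref{lem:cells}(a), the criterion is $\kappa$-additive.

\subsection{Distance from Logarithmic Loss}
Choose one point uniformly from each leaf, and let $A$ be the union of the fibers of the chosen points. The chosen points form a member of $\F_0$ of $\nu$-mass 1, so $\chi(A)\geq\rho(A)\geq G$ for every outcome. A symbol in the fiber of $v$ lies in $A$ with probability $1/|K(v)|$.

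Let $B$ consist of a uniformly chosen subset of size $\lceil N/|K(v)|\rceil$ from the fiber of each $v$. Then $\Prob[x\in B]\geq\Prob[x\in A]$ for all $x$. Since $N\geq|K(v)|$, we have $a_B(v)\leq2/|K(v)|$, that is, $\nu(v)a_B(v)\leq2\beta(v)$. By (\ref{eq:beta}), $\|a_B\|_r\leq2/m$ for $r\leq2R$. For larger $r$ we have $\|a_B\|_r\leq2$. So for every outcome,
\begin{equation*}
\rho(B)\leq2G\sigma\big(m^{-1}+\kappa^{-2R}\big)\leq4\sigma,\qquad\chi(B)\leq4\sigma+2\leq6\sigma.
\end{equation*}

Suppose the criterion is $\Gamma$-equivalent to the loss with weights $w$. By Lemma \ref{lem:cells},
\begin{equation*}
\E[w(A)]\leq\E[w(B)]\leq\E[\chi_w(B)]\leq6\sigma\Gamma,
\end{equation*}
and hence
\begin{equation*}
G\leq\E[\chi(A)]\leq\Gamma\big(2\,\E[w(A)]+1\big)\leq13\sigma\Gamma^2.
\end{equation*}
This is the bound on $\Delta$ in (\ref{eq:goal}).

\subsection{Size of the Alphabet}
Let $z_h(u)$ be the first integer after a block of height $h$ that starts at $u$. Then $z_0(u)=u+2^u$ and $z_{h+1}(u)=z_h^{(2^u)}(u)$. With $\theta(u)=2^{u+1}$, we claim that
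\begin{equation*}
\theta(z_h(u))\leq\Psi_{h+1}(\theta(u))\quad\text{for all }h\geq0,\ u\geq1.
\end{equation*}
For $h=0$ this follows from $u+1\leq2^u$. For the induction step, apply the claim $2^u$ times and use $\theta(u)\leq\Psi_{h+1}^{(u+1)}(1)$:
\begin{equation*}
\theta(z_{h+1}(u))\leq\Psi_{h+1}^{(2^u)}(\theta(u))\leq\Psi_{h+2}(2^u+u+1)\leq\Psi_{h+2}(\theta(u)).
\end{equation*}
Since $|V|\geq16$, it follows that
\begin{equation*}
|\X|=2|V|^3\leq2^{|V|+1}\leq\theta(z_R(m))\leq\Psi_{R+1}(2^{m+1}).
\end{equation*}
For $r\geq2$, (\ref{eq:ack}) gives $\Psi_{r+1}(3)=\Psi_{r-1}(\Psi_r(3))\geq2^{\Psi_r(3)}$. On the other hand, $2^{m+1}$ is only doubly exponential in $R$. So $2^{m+1}\leq\Psi_{R+2}(3)$ for all large $R$, and then
\begin{equation*}
|\X|\leq\Psi_{R+1}(\Psi_{R+2}(3))=\Psi_{R+2}(4)=\Psi_{R+3}(3).
\end{equation*}
This completes the proof of (\ref{eq:goal}).

\section{Proofs of Corollary \ref{cor:block} and Theorem \ref{thm:fixed}}\label{apx:rest}
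\emph{Corollary \ref{cor:block}:} The criterion is $\kappa'$-additive for $\kappa'=\max\{\kappa,\log|\X|\}$, and $\Psi_1(\lceil12\kappa'\rceil)\geq|\X|$. Theorem \ref{thm:upper} with $r=1$ gives the upper bound. For the lower bound, let $\Gamma=2^\Delta$ and let $w$ attain $\Delta$. For disjoint $C_1,\ldots,C_k$ with union $C$, Lemma \ref{lem:cells} gives
\begin{equation*}
\sum_j\chi(C_j)\leq\Gamma\big(2w(C)+k\big)\leq2\Gamma^2\big(\chi(C)+k\big).
\end{equation*}
Hence $\kappa\leq2\Gamma^2$.

\emph{Theorem \ref{thm:fixed}:} Put $s=M_1(\epsilon)$, and choose $S$ with $P_X(S)\geq1-\epsilon$ and $\chi(S)\leq s$. Let $\mathcal{H}=\{A\subseteq S:\chi(A)>4\kappa\}$. By (\ref{eq:thin}), every random member of $\mathcal{H}$ contains some symbol with probability above $1/s$. The minimax theorem therefore gives a distribution $q$ on $S$ with $q(A)>1/s$ for all $A\in\mathcal{H}$. If $\mathcal{H}$ is empty, take any $q$.

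Set $w(x)=\min\{1,\ s\,q(x)+1/|\X|\}$ for $x\in S$, and $w(x)=1$ otherwise. Then $\chi_w(S)\leq2(s+1)+1\leq5s$, which proves (a). A $w$-cell $B$ with at least two symbols contains no symbol of weight 1. So $B\subseteq S$ and $q(B)\leq1/s$, which implies $B\notin\mathcal{H}$. Thus every $w$-cell is covered by $\lfloor4\kappa\rfloor$ cells. Splitting codewords as in the proof of Lemma \ref{lem:cells}(b) gives (b).

\end{document}
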